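\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\uzeta}{\underline{\zeta}}
\newcommand{\ozeta}{\overline{\zeta}}
\newcommand{\hmu}{\hat{\mathcal U}}
\newcommand{\mypara}[1]{\smallskip\noindent\emph{#1} }
\newcommand{\myparab}[1]{\smallskip\noindent\textbf{#1} }

\title{Rounding against the Hedge: A Short Analysis of\\ Multinomial Trees under Adversarial Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit option pricing in a $\tau$-round game where an adversary picks each return from an interval. Lam and Liu proved that, for a monotone $L$-Lipschitz payoff and initial asset price $S_0$, replacing the interval by a grid of mesh $\epsilon$ lowers the price upper bound by $O(\sqrt{\epsilon}L\tau S_0)$. We give a proof by a backward induction of a few lines, in which each return is rounded in the direction that is worse for the hedge. It uses no duality, no probability and no regularity of the value functions. It also improves the bound to $\epsilon L\tau S_0$, removes the monotonicity assumption, and covers American options.
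\end{abstract}

\section{Introduction}\label{sec:intro}
The seller of a European \emph{option} collects a premium today and owes $g(S_\tau)$ after $\tau$ rounds of trading, where $S_\tau$ is the final price of an underlying asset. For a call with strike $K$, say, $g(x)=\max\{x-K,0\}$. In the meantime she can \emph{hedge} by trading the asset. If all she knows is that each round's return lies in an interval $\mathcal U$, then the natural upper bound on the option's price is the least capital $g_0(S_0)$ that covers her debt on every possible path.

When $g$ is convex, only the two endpoints of $\mathcal U$ matter. For other payoffs, Lam and Liu~\cite{LL14} restrict the returns to a grid of mesh $\epsilon$ and compute the price $\hat g_0(S_0)$ on the resulting multinomial tree. Their main theorem~\cite[Theorem 4.3]{LL14} states that, if $g$ is non-decreasing and $L$-Lipschitz, then
\begin{equation}\label{eqn:LL}
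0\le g_0(S_0)-\hat g_0(S_0)\le C_1\sqrt{\epsilon}\,L\tau S_0
\end{equation}
for a constant $C_1$. The substance of \eqref{eqn:LL} is its mild dependence on $\tau$: along a single path the asset price, and with it the effect of rounding a return, can be exponentially large.

The proof in~\cite{LL14} has four ingredients. Linear programming duality expresses each round through risk-neutral measures. The value functions are shown to be Lipschitz. The one-round error of an intermediate value function is bounded by studying the binding constraints and balancing two cases, which is where $\sqrt\epsilon$ comes from. Finally, the local errors are summed under a martingale measure assembled from optimal dual solutions. This suggests two questions:

\emph{Q1. Can \eqref{eqn:LL} be read off directly from the definition of the game?}

\emph{Q2. How can the hedge computed on the tree be used when the returns fall off the grid?}

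We know of no other proof of \eqref{eqn:LL}, but several works treat related discretizations. The closest to ours is that of Dolinsky~\cite[Lemmas 3.1 and 3.2]{Dol13}, who proves convergence of multinomial prices by running the tree's hedge along a rounded copy of the true path. He controls the resulting trading error through a bound on the positions that is exponential in the number of rounds, so his estimates do not give \eqref{eqn:LL}. Bayraktar et~al.~\cite{BHZ13} extend that work to markets with statically traded options, and obtain optimal rates in the mesh on a fixed compact path space. Smirnov~\cite{Smi19,Smi20} studies the Lipschitz properties and the sensitivity of superhedging recursions in a more general deterministic model.

\myparab{Our work and contribution.} One short computation answers both questions.

1. We prove \eqref{eqn:LL}, and the sharper bound $\epsilon L\tau S_0$, for all Lipschitz payoffs. None of the four ingredients above is needed, and no outside result is used. The proof is in Section~\ref{sec:non-convex}.

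2. The proof writes down a hedge that is valid for all returns in $\mathcal U$. One more line extends the bound to American options, in Section~\ref{sec:american}.

The idea is to follow a rounded path, as in~\cite{Dol13}, but to \emph{let the sign of the position decide the direction of rounding}. A long position does at least as well on the true return as on the return rounded down, and a short position does at least as well as on the return rounded up. The size of the position is then irrelevant. What remains is an error of $\epsilon L$ times the asset price in each round, and $\epsilon L$ shares of the asset pay for it, however high that price climbs.

Two further devices are borrowed. Comparing the exact and approximate values at two different points, with a penalty for their distance, is the doubling of variables used by Crandall and Lions~\cite{CL84} to analyze numerical schemes. Steering an auxiliary trajectory alongside the real one is in the spirit of the control with a guide of Krasovskii and Subbotin~\cite{KS88}.

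\section{The model}\label{sec:model}
We use the model and notation of~\cite{LL14}. There are $\tau\ge1$ rounds, and the interest rate is zero. In each round the trader invests $\Delta\in\mathbb R$ dollars in the asset, and then the adversary chooses a return $r\in\mathcal U=[-\uzeta,\ozeta]$. The asset price moves from $x$ to $x(1+r)$, and the trader gains $\Delta r$. Here $\ozeta>0$ and $0<\uzeta\le1$. The condition $\uzeta\le 1$ says that prices cannot become negative, which is implicit in~\cite{LL14} and is used in the proof there.

The payoff $g:[0,\infty)\to\mathbb R$ satisfies $|g(x)-g(y)|\le L|x-y|$. Adding a constant to $g$ adds the same constant to all the option prices below, so we assume $g(0)=0$.

\mypara{Upper bound.} The price upper bound $g_t(x)$ after $t$ rounds, at asset price $x\ge0$, is the minimax value of the remaining game. That is, $g_\tau=g$ and, for $t<\tau$,
\begin{equation}\label{eqn:exact}
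g_t(x)=\inf\bigl\{p:\text{ for some $\Delta$, }\ g_{t+1}(x(1+r))\le p+\Delta r\ \text{ for all } r\in\mathcal U\bigr\}.
\end{equation}
We call a pair $(p,\Delta)$ that meets these constraints \emph{feasible} for $g_t(x)$.

\mypara{Lower bound.} The price lower bound for $g$ is the negative of the upper bound for $-g$. Since we do not assume monotonicity, it needs no separate treatment.

\section{The algorithm for non-convex payoffs}\label{sec:non-convex}
This section recalls the multinomial tree approximation and proves the error bound.

\myparab{The algorithm.} Let $\hmu\subset\mathcal U$ be a finite set that contains both endpoints and whose consecutive points are at most $\epsilon$ apart. The grid $\{-\uzeta,-\uzeta+\epsilon,\ldots,\ozeta\}$ of~\cite{LL14} is an example. Set $\hat g_\tau=g$ and, for $t<\tau$,
\begin{equation}\label{eqn:tree}
\hat g_t(x)=\inf\bigl\{p:\text{ for some $\Delta$, }\ \hat g_{t+1}(x(1+r))\le p+\Delta r\ \text{ for all } r\in\hmu\bigr\}.
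\end{equation}
The algorithm outputs $\hat g_0(S_0)$.

\myparab{Analysis.} We first check that the two recursions have finite values and are ordered as expected.

\begin{fact}\label{fact:order}
For all $0\le t\le\tau$ and $x\ge0$, we have $-Lx\le\hat g_t(x)\le g_t(x)\le Lx$.
\end{fact}

\begin{proof}
This holds at $t=\tau$; assume it at $t+1$. Then $(Lx,Lx)$ is feasible for $g_t(x)$, and every pair feasible for $g_t(x)$ is feasible for $\hat g_t(x)$. If $(p,\Delta)$ is feasible for $\hat g_t(x)$, then the affine function $p+\Delta r+Lx(1+r)$ is non-negative at both endpoints of $\mathcal U$, and hence at $r=0$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
For every $L$-Lipschitz payoff and every $\epsilon>0$,
\[
0\le g_0(S_0)-\hat g_0(S_0)\le \min\{\epsilon\tau,2\}\,LS_0 .
\]
Since $\min\{\epsilon\tau,2\}\le\sqrt{2\epsilon\tau}$, the bound \eqref{eqn:LL} holds with $C_1=\sqrt2$.
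\end{theorem}

\begin{proof}
By Fact~\ref{fact:order} the difference lies in $[0,2LS_0]$. The bound $\epsilon\tau LS_0$ is the case $t=0$, $x=y=S_0$ of
\begin{equation}\label{eqn:key}
g_t(x)\le\hat g_t(y)+L|x-y|+(\tau-t)\epsilon Lx\qquad\text{for all }x,y\ge0,
\end{equation}
which we prove by backward induction. At $t=\tau$ it is the Lipschitz condition on $g$.

Assume \eqref{eqn:key} at $t+1$. Fix $x,y\ge0$, put $a=L|x-y|$ and $c=(\tau-t-1)\epsilon Lx$, and let $(p,\Delta)$ be feasible for $\hat g_t(y)$. Given $r\in\mathcal U$, round it to a point $\hat r\in\hmu$, \emph{downward if $\Delta+a\ge0$ and upward otherwise}. Then $|r-\hat r|\le\epsilon$ and $(\Delta+a)\hat r\le(\Delta+a)r$. The induction hypothesis at the points $x(1+r)$ and $y(1+\hat r)$ gives
\begin{align}
g_{t+1}(x(1+r))
&\le \hat g_{t+1}(y(1+\hat r))+L\bigl|(x-y)(1+\hat r)+x(r-\hat r)\bigr|+c(1+r)\notag\\
&\le p+\Delta\hat r+a(1+\hat r)+\epsilon Lx+c(1+r)\notag\\
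&\le (p+a+\epsilon Lx+c)+(\Delta+a+c)\,r.\label{eqn:chain}
\end{align}
The second line uses the feasibility of $(p,\Delta)$ and $1+\hat r\ge0$, and the third uses the direction of rounding. Since $r$ was arbitrary, the pair $(p+a+\epsilon Lx+c,\ \Delta+a+c)$ is feasible for $g_t(x)$. Thus $g_t(x)\le p+L|x-y|+(\tau-t)\epsilon Lx$, and taking the infimum over $p$ proves \eqref{eqn:key} at $t$.
\end{proof}

This allows a coarser grid than the mesh of order $\delta^2/(L\tau)^2$ used in~\cite[Corollary 4.4]{LL14}:

\begin{corollary}
If $\delta>0$ and $\epsilon L\tau\le\delta$, then $g_0(S_0)-\delta S_0\le\hat g_0(S_0)\le g_0(S_0)$.
\end{corollary}

\myparab{Explicit hedging strategy.} The trader starts with capital $\hat g_0(S_0)+\epsilon L\tau S_0$. Besides the true price $x$, she keeps track of a node $y$ of the tree, initially $S_0$. After $t$ rounds she takes an optimal solution $(p,\Delta)$ of the finite linear program for $\hat g_t(y)$ and invests $\Delta+a+c$ dollars. When the return $r$ is revealed, she rounds it as in the proof and moves to the node $y(1+\hat r)$. By the last two inequalities in \eqref{eqn:chain}, her wealth is at least the right side of \eqref{eqn:key} at all times. At expiration it is therefore at least $g(S_\tau)$.

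\myparab{Tightness and size of the tree.} The first power of $\epsilon$ cannot be improved: Appendix~\ref{asec:tight} gives instances with error at least $\epsilon LS_0/4$ for every $\tau$. We do not claim that the dependence on $\tau$ is optimal. Appendix~\ref{asec:size} shows that, when $\uzeta<1$, the grid can be chosen so that the tree recombines.

\myparab{Non-uniform uncertainty sets.} Each induction step involves a single round. Hence round $t$ may have its own interval and its own mesh $\epsilon_t$. Replacing $(\tau-t)\epsilon$ in \eqref{eqn:key} by $\sum_{s>t}\epsilon_s$ gives the error bound $LS_0\sum_{t=1}^\tau\epsilon_t$.

\section{American options}\label{sec:american}
The holder of an American option may demand the payoff in any round. Its price upper bound is therefore the larger of $g(x)$ and the cost of continuing~\cite[Section 5]{LL14}. Equivalently, one adds the constraint $p\ge g(x)$ to both \eqref{eqn:exact} and \eqref{eqn:tree}.

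\begin{corollary}
Theorem~\ref{thm:main} also holds for the price upper bound of an American option.
\end{corollary}

\begin{proof}
We only have to check the new constraint for the pairs constructed in Section~\ref{sec:non-convex}. In Fact~\ref{fact:order} we have $Lx\ge g(x)$. In Theorem~\ref{thm:main} we now have $p\ge g(y)$, so $p+a+\epsilon Lx+c\ge g(y)+L|x-y|\ge g(x)$.
\end{proof}

\appendix
\section{Missing analysis for the remarks in Section~\ref{sec:non-convex}}
Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Tightness in the mesh}\label{asec:tight}
Let $g(x)=L\min\{x,S_0\}$ and $\uzeta=\ozeta=(k+\frac12)\epsilon\le1$ for an integer $k\ge0$. Every point $r$ of the grid $\{-\uzeta,-\uzeta+\epsilon,\ldots,\ozeta\}$ then has $|r|\ge\epsilon/2$. The constraint at $r=0$ in \eqref{eqn:exact} gives $g_t\ge g_{t+1}$, so $g_0(S_0)\ge LS_0$. On the other hand, $\hat g_t\le g$ for all $t$ by backward induction, because a supporting line of the concave function $g$ supplies a feasible pair. Hence, for every grid point $r$,
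\[
\hat g_1(S_0(1+r))\le LS_0\Bigl(1+\frac r2-\frac{|r|}2\Bigr)\le LS_0\Bigl(1-\frac\epsilon4\Bigr)+\frac{LS_0}{2}\,r .
\]
So $\hat g_0(S_0)\le LS_0(1-\epsilon/4)$, and the error is at least $\epsilon LS_0/4$.

\subsection{A recombining tree}\label{asec:size}
For evenly spaced returns $r_i$, the product $(1+r_i)(1+r_j)$ is in general not determined by $i+j$, so the number of nodes per level need not grow linearly. Theorem~\ref{thm:main} lets us space the logarithmic returns evenly instead, as is done in~\cite{Dol13}. Suppose $\uzeta<1$, and put
\[
\lambda=\ln\frac{1+\ozeta}{1-\uzeta},\qquad
b=\Bigl\lceil\frac{(1+\ozeta)\lambda}{\epsilon}\Bigr\rceil,\qquad
1+r_i=(1-\uzeta)e^{i\lambda/b}\quad(0\le i\le b).
\]
Then $r_0=-\uzeta$, $r_b=\ozeta$, and $r_i-r_{i-1}=(1+r_i)(1-e^{-\lambda/b})\le(1+\ozeta)\lambda/b\le\epsilon$, so the theorem applies. The prices reachable in $t$ rounds are $S_0(1-\uzeta)^te^{j\lambda/b}$ for $0\le j\le tb$. The algorithm thus solves $O(\tau^2b)$ linear programs, each with two variables and $b+1$ constraints.

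\end{document}
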